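# Private Before It Mixes: A Time-Uniform Analysis of Reversible Noisy Training with Bounded Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy gradient training is usually analyzed by composition, so its guarantee weakens as training continues. Wang et al. recently observed that normalizing DP-SGD by the dataset size also makes the noise scale data dependent, and that the updates reveal this scale in high dimension. Both effects concern an adversary who sees the updates. We study an adversary who sees only the final model.

We prove that reversible training dynamics are private at every fixed time, whether or not they have mixed. Suppose that two lazy reversible Markov chains have stationary laws and probability flows within a factor $e^{\gamma}$ of each other, with $\gamma\le 1/100$. Suppose also that their common initial law is at most $e^{\beta}$ times either stationary law. Then, after any number of steps, their states are $(\varepsilon,\delta)$-indistinguishable with $\varepsilon=O(\gamma\sqrt{\beta L}+\gamma L+\gamma^2\beta)$, where $L=\ln(2/\delta)$. No convexity, dimension or mixing time enters the bound.

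The theorem covers Metropolis implementations of the exponential mechanism. It also covers Langevin dynamics, started from a secret draw of a Gaussian prior, on any smooth loss with values in $[0,1]$. This includes the small-step limit of normalized DP-SGD with matched weight decay. For these Langevin dynamics, at inverse temperature $\beta$ on $N$ records, the leading term is $\beta^{3/2}\sqrt L/N$. We give a matching one-dimensional attack, so the threshold for privacy at all times is $\beta\asymp N^{2/3}$.

## 1 Introduction

Differentially Private Stochastic Gradient Descent (DP-SGD) [1] is the standard way to train a model with a formal privacy guarantee. Many deployments publish one trained model and discard the intermediate updates, but the privacy analysis charges for all of them.

**Normalized DP-SGD and its privacy analysis.** The usual accountant treats each round as a Subsampled Gaussian Mechanism (SGM) and composes the rounds [1, 2]. Wang, Cui, Cui and Yuan [3], following a remark of Lebeda et al. [4], examined implementations that divide the noisy sum by the expected batch size $Nq$. They call this mechanism EASGM. Adding a record changes its noise scale, and an adversary can measure the change from high-dimensional updates. The accountant therefore has two problems. Its bound grows with the training time, and it does not apply to the normalized algorithm.

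**The gap between composition and mixing.** With small steps, noisy gradient training is a Langevin diffusion. For a loss in $[0,1]$ and inverse temperature $\beta$, its stationary law is the exponential mechanism [5], which is $O(\beta/N)$-DP. Short runs are thus private by composition, and infinitely long runs are private by stationarity. For a non-convex loss, however, mixing can take time $e^{\Omega(\beta)}$, and neither argument covers the period in between.

This period is a real obstacle. Heller and Fetaya [6] showed that a Langevin sampler can be non-private at intermediate times although its target is private. Annamalai [7] built a non-convex loss whose final model stores all the evidence in the transcript. For bounded Lipschitz losses, the time-uniform stability bound of Li, Luo and Qiao [8] has a factor $e^{O(\beta)}$, so it is informative only for $\beta=O(\log N)$. The same obstacle arises whenever the exponential mechanism is implemented by a Markov chain whose convergence cannot be certified [9].

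**Our contributions.** We determine the worst-case privacy of this intermediate period up to constants. Our main finding is that **for reversible training on bounded losses, the final model is less private than the stationary law by a factor of order at most $\sqrt\beta$, at every time and in every dimension, and this factor can occur.** Informally, a reversible process can accumulate evidence about a record only by dissipating free energy, and it has at most $\beta$ units to spend.

**A time-uniform guarantee for reversible chains.** Theorem 1 applies to lazy reversible chains from a warm start on any standard Borel space. It gives a guarantee for Metropolis implementations of the exponential mechanism that does not depend on the number of steps (Corollary 1).

**A dimension-free guarantee with data-dependent noise.** Theorem 2 treats Langevin dynamics whose noise covariance depends on the private data. The trajectories on neighboring datasets can then be perfectly distinguishable while the final model is private. Theorem 3 applies this to EASGM-based DP-SGD on bounded smooth losses, with secret Gaussian initialization and matched weight decay. For that algorithm, $\varepsilon$ is independent of the horizon and the dimension, and $\delta$ has an extra term that vanishes with the step size.

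**A matching attack.** Theorem 4 constructs a smooth bounded loss in one dimension whose final model leaks a Gaussian shift of order $\beta^{3/2}/N$. Hence the largest inverse temperature that is safe at all times has order $N^{2/3}$ (Corollary 2).

## 2 Preliminary

**Table 1: Notation.**

| Symbol | Description |
|---|---|
| $D,D'$ | Neighboring datasets, differing by the addition of one record |
| $N$, $n$ | Dataset size and model dimension |
| $\ell(x,z)$, $\bar\ell_D$ | Loss in $[0,1]$ and its average over $D$ |
| $\nu$, $\pi$ | Prior and stationary law |
| $K$, $R$, $c$ | Transition kernel, its off-diagonal part, and its flow |
| $\gamma$ | Closeness of two dynamics on the logarithmic scale |
| $\beta$ | Warm-start parameter, or inverse temperature |
| $b$, $L$ | $b=(\beta+2)/4$ and $L=\ln(2/\delta)$ |
| $\operatorname{osc}U$ | $\sup U-\inf U$ |

### 2.1 Differential Privacy

**Definition 1.** Laws $p,p'$ are *$(\varepsilon,\delta)$-indistinguishable* if $p(E)\le e^\varepsilon p'(E)+\delta$ and $p'(E)\le e^\varepsilon p(E)+\delta$ for all events $E$. A mechanism is $(\varepsilon,\delta)$-DP if its outputs on neighboring datasets are $(\varepsilon,\delta)$-indistinguishable.

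On $\mathbb R^n$ it suffices to test these inequalities on continuous functions with values in $[0,1]$. Indistinguishability is therefore preserved under weak limits.

For $\delta\in(0,1)$, we state our guarantees through the function
$$\mathcal E(\gamma,\beta,\delta)=\sqrt{L(b+L)}\,\sinh(200\gamma)+(b+2L)\sinh^2(100\gamma).$$
For $\gamma\le1/100$,
$$\mathcal E(\gamma,\beta,\delta)=O\big(\gamma\sqrt{\beta L}+\gamma L+\gamma^2\beta\big).\tag{1}$$

### 2.2 Training Mechanisms

**Definition 2 (Lazy reversible chain).** Write a Markov kernel on a standard Borel space $\mathcal X$ as
$$K(x,dy)=R(x,dy)+(1-R(x,\mathcal X))\,\delta_x(dy),\qquad R(x,\{x\})=0.$$
It is *lazy* if $R(x,\mathcal X)\le1/2$. It is *reversible* with respect to $\pi$ if its *flow* $c(dx,dy)=\pi(dx)R(x,dy)$ is symmetric. Two such chains, with stationary probability laws $\pi$ and $\pi'$, are *$\gamma$-close* if
$$e^{-\gamma}\pi\le\pi'\le e^\gamma\pi\qquad\text{and}\qquad e^{-\gamma}c\le c'\le e^\gamma c.$$

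**Definition 3 (Langevin dynamics).** Let $\nu=\mathcal N(0,r^2I_n)$. Let $U$ be bounded with Lipschitz gradient, and put $V(x)=U(x)+\|x\|^2/(2r^2)$. The Langevin dynamics with *energy* $U$ and positive definite *mobility* $A(x)$ are
$$dX_t=(\operatorname{div}A-A\nabla V)(X_t)\,dt+\sqrt{2A(X_t)}\,dW_t,\qquad X_0\sim\nu.$$
Their stationary law is $\pi\propto e^{-U}\nu$. The draw $X_0$ is not released.

**Definition 4 (Normalized DP-SGD with matched decay).** Draw $x_0\sim\mathcal N(0,r^2I_n)$. In round $k$, take a Poisson batch $B_k$ with rate $q$, clip the gradients to norm $C$, draw $G_k\sim\mathcal N(0,\sigma^2C^2I_n)$, and set
$$x_{k+1}=\Big(1-\frac{\eta}{\beta_Nr^2}\Big)x_k-\eta\,\frac{\sum_{i\in B_k}\bar g_i+G_k}{Nq},\qquad \beta_N=\frac{2(Nq)^2}{\eta\sigma^2C^2}.$$
Here $N$ is the true, private size of the input dataset. Only $x_T$ is released.

This is the EASGM update of [3] with weight decay added. Suppose that clipping is inactive and that $\eta\to0$ with $\eta\sigma^2$ fixed. The limit is the *normalized diffusion*, namely the Langevin dynamics with $U=\beta_N\bar\ell_D$ and $A=I/\beta_N$.

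### 2.3 Established Results

We use two classical limit theorems.

**Lemma 1 (Diffusion approximation [10, Theorem 11.2.3]).** Let $K_\omega$ be Markov kernels on $\mathbb R^n$ with jumps of length $O(\omega)$, and let $\tau_\omega\to0$ as $\omega\to0$. Suppose that, locally uniformly in $x$,
$$\frac1{\tau_\omega}\int(y-x)K_\omega(x,dy)\to v(x),\qquad \frac1{\tau_\omega}\int(y-x)(y-x)^\top K_\omega(x,dy)\to\Sigma(x).$$
Suppose that $v,\Sigma$ are continuous and that $dX=v\,dt+\Sigma^{1/2}dW$ has a unique non-exploding solution from every starting point. Then, from each starting point, the state after $\lfloor t/\tau_\omega\rfloor$ steps converges in law to $X_t$.

**Lemma 2 (Homogenization in one dimension [11, 12]).** Let $V$ be smooth with Lipschitz derivative, and let $P$ be smooth and periodic. As $\omega\to0$, the solution of
$$dX=-\big(V'(X)+\omega^{-1}P'(X/\omega)\big)dt+\sqrt2\,dW$$
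converges in law, from each starting point, to the solution of $dX=-\kappa V'(X)dt+\sqrt{2\kappa}\,dW$. Here $\kappa=1/(\langle e^{P}\rangle\langle e^{-P}\rangle)$, and $\langle\cdot\rangle$ is the average over a period.

## 3 Privacy Analysis of Reversible Training

**Analytical setting.** Fix $\beta\ge0$ and $b=(\beta+2)/4$. Let $K$ be lazy and reversible with respect to a measure $m$ of total mass at most one. Let $(X_t)$ be the chain started from a probability law $p_0=h_0m$, where $h_0$ is bounded. By reversibility, its law at time $t$ is $p_t=h_tm$ with $h_t=K^th_0$. In particular, an upper bound on $h_0$ also holds for every $h_t$.

We measure a signed perturbation $\zeta$ of a probability law $p$ by
$$\|\zeta\|_p=\inf\Big\{s>0:\ \int\cosh\Big(\frac\lambda s\frac{d\zeta}{dp}\Big)dp\le e^{b\lambda^2}\ \text{ for all }\lambda\in[0,1]\Big\}.$$

**Property 1.**

1. $\|\cdot\|_p$ is homogeneous and satisfies the triangle inequality.
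2. $\|p\|_p\le1$, and $\|f\zeta\|_p\le\gamma\|\zeta\|_p$ whenever $|f|\le\gamma$.
3. $\|\zeta K\|_{pK}\le\|\zeta\|_p$ for every Markov kernel $K$.
4. For probability weights $w_i$, we have $\|\sum_iw_i\zeta_i\|_{\sum_iw_ip_i}\le\max_i\|\zeta_i\|_{p_i}$.

Items 1, 3 and 4 follow from the convexity of $\cosh$. Item 2 follows from its monotonicity on $[0,\infty)$ and from $\cosh\lambda\le e^{\lambda^2/2}\le e^{b\lambda^2}$.

**Use of the theoretical results.** Adding a record changes the flow and the stationary law. Lemma 4 bounds the effect of the first change, and Lemma 5 bounds the effect of the second. Both rest on Lemma 3, which limits the total dissipation along a run. Define
$$\rho_t(x,y)=\frac{h_t(x)-h_t(y)}{h_t(x)+h_t(y)},\qquad S_T=\sum_{t=0}^{T-1}\rho_t(X_t,X_{t+1})^2,$$
with $0/0=0$. For a bounded function $g$ on $\mathcal X^2$, define the signed kernel $J_g$ by
$$J_g\varphi(x)=\int g(x,y)\big(\varphi(y)-\varphi(x)\big)R(x,dy).$$
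Thus $J_1=K-I$.

**Lemma 3 (Dissipation).** If $p_0\le e^{\beta'}m$, then $\mathbb E\,e^{S_T/24}\le e^{\beta'/2}$ for every $T$. The proof is given in Appendix A.1.

**Lemma 4 (Response to the flow).** Let $p_0\le e^{\beta+2}m$, and let $g$ be symmetric with $|g|\le\gamma$. For every $T\ge1$,
$$\Big\|\sum_{t=0}^{T-1}p_tJ_gK^{T-1-t}\Big\|_{p_T}\le24\gamma.$$
In particular,
$$\|p_T-p_{T-1}\|_{p_T}\le24/T.\tag{2}$$
The proof is given in Appendix A.2.

**Lemma 5 (Response to the stationary law).** Let $p_0\le e^\beta m$ and $|f|\le\gamma$. For every $T\ge1$,
$$\Big\|\sum_{t=0}^{T-1}(fp_t)(K-I)K^{T-1-t}\Big\|_{p_T}\le74\gamma.$$
The proof is given in Appendix A.3.

### 3.1 Analysis Roadmap

**Step 1: Replace the true perturbation by a cheaper one.** Multiplying the flow by $1+g$ is easy to detect from a long trajectory. To first order, multiplying the jump probabilities at time $t$ by $1+g\rho_t$ has the same effect on the final law. The second perturbation is visible only where the chain is out of equilibrium, and Lemma 3 bounds its total cost. This substitution comes from the literature on thermodynamic uncertainty relations (Section 5).

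**Step 2: Treat the stationary law as a change of clock.** At a fixed flow, changing $\pi$ only changes how long the chain waits at each state. By (2), the law after $T$ steps is insensitive to a time shift. A summation by parts extends this to state-dependent shifts without losing a factor $\log T$.

**Step 3: Integrate between the datasets.** We interpolate geometrically between the two chains. Steps 1 and 2 give a differential inequality for the probability of each event, and solving it gives the guarantee.

### 3.2 Privacy Guarantee of Reversible Chains

**Theorem 1.** Let $(\pi,K)$ and $(\pi',K')$ be $\gamma$-close lazy reversible chains. Let $p_0$ satisfy $p_0\le e^\beta\pi$ and $p_0\le e^\beta\pi'$. Then, for every $T\ge0$ and $\delta\in(0,1)$, the laws $p_0K^T$ and $p_0K'^T$ are $(\mathcal E(\gamma,\beta,\delta),\delta)$-indistinguishable. Their total variation distance is at most $36\gamma\sqrt{\beta+2}$. The proof is in Appendix A.4.

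We first apply this to the exponential mechanism
$$\pi_D\propto\exp\Big(-\gamma\sum_{z\in D}\ell(\cdot,z)\Big)\nu,$$
where $\nu$ is any prior and $\ell\in[0,1]$ is any measurable loss. The *lazy Metropolis–Hastings chain* stays put with probability $1/2$. Otherwise it makes a Metropolis–Hastings step with a proposal $Q_D$.

**Corollary 1.** Consider datasets of size at most $N$. Suppose that $Q_D(x,\cdot)$ and $Q_{D'}(x,\cdot)$ are within a factor $e^\gamma$ of each other for all neighbors and all $x$. Start the lazy Metropolis–Hastings chain from a data-independent law $p_0\le e^w\nu$. Then, for every fixed $T$, its state after $T$ steps is $(\mathcal E(2\gamma,\gamma N+w,\delta),\delta)$-DP.

*Proof.* The stationary laws are within a factor $e^\gamma$, and $\nu\le e^{\gamma N}\pi_D$. Off the diagonal, the flow is half the minimum of the measures $\pi_D(dx)Q_D(x,dy)$ and $\pi_D(dy)Q_D(y,dx)$. The flows are therefore within a factor $e^{2\gamma}$, and Theorem 1 applies. ∎

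For example, take $p_0=\nu$, $\varepsilon\le1$ and $N\ge L^2/\varepsilon$. By (1), a small constant times $(\varepsilon^2/(NL))^{1/3}$ is then a safe value of $\gamma$ for any number of steps. On a finite space with uniform prior, a public deterministic start is allowed with $w=\ln|\mathcal X|$.

Every data-independent proposal satisfies the hypothesis. So does the following gradient-based proposal of Barker type [13]. Draw a symmetric step $u$ with $\|u\|\le1/C$. Propose $x+u$ with probability $1/(1+e^{\gamma\langle\sum_i\bar g_i(x),u\rangle})$, and propose $x-u$ otherwise. The logarithm of the logistic function is $1$-Lipschitz, so one record changes these probabilities by a factor of at most $e^\gamma$.

### 3.3 Privacy Guarantee of Langevin Dynamics

**Theorem 2.** Consider Langevin dynamics with energies $U,U'$, mobilities $A,A'$ and the same prior $\nu$. Assume that
$$\operatorname{osc}U,\ \operatorname{osc}U'\le\beta,\qquad \operatorname{osc}(U-U')\le\gamma,\qquad e^{-\gamma}A\preceq A'\preceq e^\gamma A.$$
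Assume also one of the following:

1. $A$ and $A'$ are constant matrices.
2. $A(x)$ and $A'(x)$ are diagonal. Their diagonal entries are bounded, bounded away from zero, and have bounded continuous derivatives up to order two.

Then, for every $t\ge0$, the laws of $X_t$ and $X'_t$ are $(\mathcal E(2\gamma,\beta,\delta),\delta)$-indistinguishable. The proof is in Appendix A.5.

The bound involves neither the dimension, nor $r$, nor any smoothness constant. A preconditioner may thus be computed from the private data without added noise, provided that it has one of these two forms and is stable in the displayed sense.

### 3.4 Privacy Guarantee of Normalized DP-SGD

**Theorem 3.** Let each $\ell(\cdot,z)$ take values in $[0,1]$, be $C$-Lipschitz, and have a $\Lambda$-Lipschitz gradient. Let $|D|=N\ge1$ and $|D'|=N+1$. Fix $\eta\sigma^2$ so that $\beta=\beta_N\ge1$, and put $\varepsilon=\mathcal E(6\beta/N,4\beta,\delta)$. For $\beta\le N/600$,
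$$\varepsilon=O\Big(\frac{\beta^{3/2}\sqrt L}{N}+\frac{\beta L}{N}+\frac{\beta^3}{N^2}\Big).$$

1. At every time $t$, the normalized diffusions on $D$ and $D'$ are $(\varepsilon,\delta)$-indistinguishable.
2. There is a constant $H=H(n,\Lambda,C,q,r,\beta)$ with the following property. For all $\eta\le1/H$ and all $T$, the outputs of Definition 4 on $D$ and $D'$ are $\big(\varepsilon,\ \delta+(1+e^\varepsilon)H\eta\sqrt T\big)$-indistinguishable.

The proof is in Appendix A.6.

For a horizon $t=\eta T$, the extra term in item 2 is proportional to $\sqrt{\eta t}$. Every horizon can therefore be reached with the same $\varepsilon$ by taking small enough steps.

### 3.5 Comparison with SGM

The Gaussian approximation to the SGM accountant reports the parameter $q\sqrt{T(e^{1/\sigma^2}-1)}$ [2]. In the small-step limit this equals $C\sqrt{\beta t/2}/N$. Table 2 compares the leading terms, omitting the dependence on $\delta$.

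**Table 2: Guarantees for Langevin training on bounded non-convex losses.**

| Analysis | Leading term | Valid for | Noise scale may depend on $N$ |
|---|---|---|---|
| SGM accountant [1, 2] | $C\sqrt{\beta t}/N$ | every $t$ | no |
| Exponential mechanism [5] | $\beta/N$ | $t=\infty$ | yes, with matched decay |
| Log-Sobolev bound on $\sqrt{\mathrm{KL}}$ [8] | $e^{O(\beta)}Cr/N$ | every $t$ | no |
| Theorem 3(1) | $\beta^{3/2}/N$ | every $t$ | yes, with matched decay |

The new bound is smaller than the SGM value once $t$ exceeds a constant times $\beta^2/C^2$. It also applies where no transcript analysis can succeed. The quadratic variation of the normalized diffusion determines $N$, so its trajectories on $D$ and $D'$ are mutually singular.

### 3.6 Takeaways

For reversible training, the number of rounds in the composition bound is replaced by the available free energy $\beta$.

A data-dependent noise scale causes no dimension-dependent leak in the final model if it only changes the speed of the dynamics and leaves the prior invariant. Matched decay ensures this. Suppose instead that the decay rate $\lambda$ does not depend on $N$. With the zero loss, the long-run law is then $\mathcal N(0,I_n/(\lambda\beta_N))$. The laws for $N$ and $N+1$ separate as $n\to\infty$, which is the effect described in [3].

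## 4 A Matching Attack

We now show that the factor $\sqrt\beta$ between the stationary guarantee and Theorem 3 is necessary.

**Distinguisher design.** Most records create a slope that moves the model about $\sqrt\beta$ standard deviations. About $N/\beta$ records add a fine ripple of constant height, which slows the descent. The target record has the same ripple as its loss. It changes the energy by at most $\beta/N$, but it also changes the speed of descent by a relative amount of order $\beta/N$. The distinguisher thresholds the position of the model partway down the slope.

**Theorem 4.** Let $100\le\beta\le N$ and $n=r=1$. Consider either the Langevin dynamics with $U_D=(\beta/N)\sum_{z\in D}\ell(\cdot,z)$ and $A=1$, where the coefficient $\beta/N$ is the same for both datasets, or the normalized diffusion with $\beta_N=\beta$.

There exist a smooth loss with values in $[0,1]$ and bounded derivatives, neighbors of sizes $N$ and $N+1$, a time $t$, and real numbers $\mu,\mu'$ with
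$$\mu-\mu'\ge\Delta:=\frac{\beta^{3/2}}{160N},$$
such that the distribution functions of $X_t$ and $X_t'$ are uniformly within $3e^{-\beta/27}$ of those of $\mathcal N(\mu,1)$ and $\mathcal N(\mu',1)$, respectively. The proof is in Appendix A.7.

**Corollary 2.** Consider either of these dynamics on losses in $[0,1]$ that are Lipschitz and have Lipschitz gradients.

1. Fix $\varepsilon>0$ and $\delta\in(0,1)$, and let $N\to\infty$ with $1\le\beta\le N$. If $\beta=o(N^{2/3})$, then for large $N$ all neighbors of sizes $N$ and $N+1$ are $(\varepsilon,\delta)$-indistinguishable, at all times and in all dimensions. If $\beta/N^{2/3}\to\infty$, then the worst-case total variation distance tends to one, already in dimension one.
2. There is an absolute constant $c_0>0$ with the following property. If $100\le\beta\le N$ and $e^{-c_0\beta}\le\delta\le c_0\min(1,\Delta^2)$, then any guarantee valid for all such losses and all times has $\varepsilon\ge\Delta\sqrt L/2$.

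The proof is in Appendix A.8.

**Reversibility is needed.** Theorem 1 fails if the flows are not symmetric. On a cycle of even length $k$, let $K$ advance one position with probability $1/2$, and let $K'$ advance with probability $e^{-\gamma}/2$. Both chains preserve the uniform law, and their flows are within a factor $e^\gamma$. Start uniformly on an arc of length $k/2$, so that $\beta=\ln2$. After $T=\lfloor k/(1-e^{-\gamma})\rfloor$ steps, the mean displacements differ by $k/2+O(1)$. The fluctuations are $O(\sqrt T)=o(k)$. The total variation distance therefore tends to one as $k\to\infty$, for every fixed $\gamma>0$.

## 5 Related Work

**Hidden-state privacy.** Amplification by iteration [14] and the convergent bounds of Chourasia et al. [15] and Altschuler and Talwar [16] rely on convexity. Convergent bounds without convexity were given by Asoodeh and Diaz [17], Chien et al. [18], and Chien and Li [19]. They depend on a contraction coefficient, a log-Sobolev constant, or the diameter of the domain and the regularity of the gradient. Annamalai [7] rules out amplification for unrestricted DP-SGD losses. His construction is subject to neither our bound on the loss range nor our small-step condition.

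The closest results are two generalization bounds. Li, Luo and Qiao [8] study Langevin dynamics with a bounded loss, quadratic regularization and Gaussian initialization. They bound the relative entropy between neighboring runs uniformly in time, with a factor exponential in $\beta$. Harel et al. [20] use the second law of thermodynamics to bound the divergence from the prior by $O(\beta)$ at all times. This gives a generalization bound of order $\sqrt{\beta/N}$, but it does not compare neighboring datasets. We use the same free-energy budget.

**Private sampling.** Guarantees for Markov chain implementations of the exponential mechanism have come from convergence estimates [21], exact sampling [9], or direct analysis of Langevin algorithms under gradient and regularization assumptions [22]. Heller and Fetaya [6] exhibited the loss of privacy at intermediate times. Theorems 3 and 4 give its worst-case order for bounded losses. We know of no earlier time-uniform guarantee for arbitrary bounded losses that decreases with $N$ and is polynomial in $\beta$.

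**Response and dissipation.** Thermodynamic uncertainty relations bound the precision of a process by its entropy production [23]. Perturbing the dynamics along their own probability current, as in Step 1, is the method of Dechant and Sasa [24] and of Liu, Gong and Ueda [25]. Bounds on the response to symmetric changes of the rates appear in [26, 27]. Lemma 4 is a discrete-time, exponential-moment form of those second-moment inequalities. Bogachev, Röckner and Shaposhnikov [28] use a related identity to compare diffusions with different diffusion matrices; see also [29]. Privacy additionally requires control of a change in the stationary law, which Lemma 5 provides. Its proof splits a Duhamel sum at half time, a standard device for analytic semigroups.

## 6 Conclusion and Limitations

We showed that reversible training from a warm start has a final-model guarantee that does not depend on the training time or on mixing. For Langevin training on bounded losses, the threshold is $\beta\asymp N^{2/3}$. With secret initialization and matched decay, the same threshold holds when the noise is normalized by the private dataset size.

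Our analysis has the following limitations.

**Step size.** At a fixed step size, the guarantee is uniform in $T$ only for reversible updates, such as those of Corollary 1. For unadjusted DP-SGD, Theorem 3 needs inactive clipping and a step size that shrinks with the horizon, the dimension and $\delta$. Momentum and normalization by the realized batch size are not analyzed.

**Release model.** We protect one iterate, taken at a data-independent time. The guarantees in $\mathbb R^n$ need a random initialization that is kept secret.

**Constants.** We did not optimize the constants in $\mathcal E$, and we report no experiments.

## Appendix A: Proofs

### A.1 Proof of Lemma 3

We first show that, for every $x$ and $t$,
$$\int e^{\rho_t(x,y)^2/24}\sqrt{h_t(y)}\,K(x,dy)\le\sqrt{h_{t+1}(x)}.\tag{3}$$
Let $Y\sim K(x,\cdot)$, and put
$$a=\sqrt{h_t(x)},\quad Z=\sqrt{h_t(Y)},\quad \rho=\rho_t(x,Y),\quad v=\sqrt{\mathbb E(Z-a)^2}.$$
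The right side of (3) is $\sqrt{\mathbb EZ^2}$. If $v=0$, there is nothing to prove, so assume $v>0$.

By laziness, $Z=a$ with probability at least $1/2$. Cauchy–Schwarz gives $(\mathbb E(Z-a))^2\le v^2/2$, so $\operatorname{Var}Z\ge v^2/2$. Since $\mathbb EZ\le\sqrt{\mathbb EZ^2}\le a+v$,
$$\sqrt{\mathbb EZ^2}-\mathbb EZ=\frac{\operatorname{Var}Z}{\sqrt{\mathbb EZ^2}+\mathbb EZ}\ge\frac{v^2}{4(a+v)}.\tag{4}$$

Next, $\rho^2\le2(Z-a)^2/(Z^2+a^2)$. Both $2aZ$ and $Z|Z-a|$ are at most $Z^2+a^2$. Hence
$$a\rho^2Z\le(Z-a)^2\qquad\text{and}\qquad\rho^2Z\le2|Z-a|.$$
Taking expectations gives $(a+v)\,\mathbb E[\rho^2Z]\le3v^2$. Because $e^u-1\le2u$ on $[0,1]$,
$$\mathbb E\big[(e^{\rho^2/24}-1)Z\big]\le\frac1{12}\mathbb E[\rho^2Z]\le\frac{v^2}{4(a+v)}.$$
Together with (4), this proves (3).

We now show by induction that, for all measurable $\varphi\ge0$,
$$\mathbb E\big[e^{S_t/24}\varphi(X_t)\big]\le e^{\beta'/2}\int\varphi\sqrt{h_t}\,dm.$$
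For $t=0$ this follows from $h_0\le e^{\beta'/2}\sqrt{h_0}$. For the induction step, the Markov property and the induction hypothesis give
$$\mathbb E\big[e^{S_{t+1}/24}\varphi(X_{t+1})\big]\le e^{\beta'/2}\iint\sqrt{h_t(y)}\,e^{\rho_t(y,x)^2/24}\varphi(x)\,m(dy)K(y,dx).$$
By reversibility, $m(dy)K(y,dx)=m(dx)K(x,dy)$. Since $\rho_t^2$ is symmetric, (3) completes the step.

Finally, take $\varphi=1$ and use $\int\sqrt{h_T}\,dm\le\sqrt{m(\mathcal X)}\le1$. ∎

### A.2 Proof of Lemma 4

By homogeneity, assume $|g|\le1$.

**Step 1: An equivalent perturbation.** Let $c(dx,dy)=m(dx)R(x,dy)$. Both $c$ and $g$ are symmetric, and $\rho_t$ is antisymmetric. Exchanging $x$ and $y$ therefore gives, for bounded $\varphi$,
$$\begin{aligned}
p_tJ_g\varphi&=\tfrac12\int g\,\big(h_t(x)-h_t(y)\big)\big(\varphi(y)-\varphi(x)\big)\,dc\\
&=\tfrac12\int g\rho_t\,\big(h_t(x)+h_t(y)\big)\big(\varphi(y)-\varphi(x)\big)\,dc=p_tJ_{g\rho_t}\varphi.
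\end{aligned}$$

**Step 2: A martingale representation.** Write $\bar R(x)=R(x,\mathcal X)\le1/2$ and $j_t(x)=\int(g\rho_t)(x,y)R(x,dy)$. Define
$$\xi_t=\begin{cases}(g\rho_t)(X_t,X_{t+1}),&X_{t+1}\ne X_t,\\ -j_t(X_t)/(1-\bar R(X_t)),&X_{t+1}=X_t.\end{cases}$$
Then $\mathbb E[\xi_t\varphi(X_{t+1})\mid X_t]=J_{g\rho_t}\varphi(X_t)$. In particular, $M_T=\sum_{t<T}\xi_t$ is a martingale. By Step 1 and the Markov property, the signed measure in the lemma has density $\mathbb E[M_T\mid X_T]$ with respect to $p_T$.

**Step 3: Exponential moments.** Condition on the past up to time $t$. Write $\rho=\rho_t(X_t,X_{t+1})$ and $\Gamma=\mathbb E\rho^2$. We have $|j_t|\le\bar R$ and $j_t^2\le\bar R\,\Gamma$. Hence $|\xi_t|\le1$ and
$$\mathbb E\xi_t^2\le\Gamma+\frac{\bar R\,\Gamma}{1-\bar R}\le2\Gamma.$$
For $|\alpha|\le1/6$, put $u=\alpha\xi_t-6\alpha^2\rho^2$. Then $u\le1$, $\mathbb Eu=-6\alpha^2\Gamma$, and
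$$\mathbb Eu^2\le(4\alpha^2+72\alpha^4)\Gamma\le6\alpha^2\Gamma.$$
Since $e^u\le1+u+u^2$ for $u\le1$, we get $\mathbb Ee^u\le1$. Iterating over $t$ gives the unconditional bound $\mathbb E\exp(\alpha M_T-6\alpha^2S_T)\le1$.

Let $|\lambda|\le1$ and take $\alpha=\lambda/12$. By Cauchy–Schwarz, Jensen's inequality and Lemma 3,
$$\mathbb Ee^{\lambda M_T/24}\le\big(\mathbb Ee^{\lambda M_T/12-\lambda^2S_T/24}\big)^{1/2}\big(\mathbb Ee^{\lambda^2S_T/24}\big)^{1/2}\le\big(\mathbb Ee^{S_T/24}\big)^{\lambda^2/2}\le e^{b\lambda^2}.$$
Averaging over $\pm\lambda$ and applying the conditional Jensen inequality proves the first claim.

For $g=1$, each of the $T$ summands equals $p_0(K-I)K^{T-1}=p_T-p_{T-1}$. This gives (2). ∎

### A.3 Proof of Lemma 5

Assume $\gamma>0$, and let $k=\lfloor T/2\rfloor$.

**Terms with $t<k$.** Define probability laws $p^\pm$ and weights $w_\pm$ by
$$w_\pm p^\pm=\tfrac12\Big(1\pm\frac f{2\gamma}\Big)p_t.$$
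Then $w_\pm\ge1/4$, so $p^\pm\le3p_t\le e^{\beta+2}m$. Also
$$p_t=w_+p^++w_-p^-\qquad\text{and}\qquad fp_t=2\gamma(w_+p^+-w_-p^-).$$
Apply (2) to the chains started from $p^\pm$ and run for $T-t$ steps. By Property 1(4),
$$\big\|(fp_t)(K-I)K^{T-1-t}\big\|_{p_T}\le\frac{48\gamma}{T-t}.$$
There are $k\le T/2$ such terms, and each has $T-t\ge T/2$. They contribute at most $48\gamma$.

**Terms with $t\ge k$.** Summation by parts gives
$$\sum_{t=k}^{T-1}(fp_t)(K^{T-t}-K^{T-t-1})=(fp_k)K^{T-k}-fp_T+\sum_{t=k+1}^{T}\big(f(p_t-p_{t-1})\big)K^{T-t}.$$
By Property 1 and (2), the norm of the right side is at most
$$2\gamma+\sum_{t=k+1}^T\frac{24\gamma}t\le26\gamma,$$
because $T-k\le k+1$. The two parts add up to $74\gamma$. ∎

### A.4 Proof of Theorem 1

The claim is trivial if $T=0$ or $\gamma=0$, so assume that both are positive.

**Step 1: Interpolation.** Let $f=\ln(d\pi'/d\pi)$ and $g=\ln(dc'/dc)$. Choose versions bounded by $\gamma$, with $g$ symmetric. For $\theta\in[0,1]$, put
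$$m_\theta=e^{\theta f}\pi,\qquad R_\theta(x,dy)=e^{\theta(g(x,y)-f(x))}R(x,dy).$$
Then $R_1(x,\cdot)=R'(x,\cdot)$ outside a $\pi$-null set. We set $R_\theta=0$ on that set, which changes none of the laws below.

Hölder's inequality gives $m_\theta(\mathcal X)\le1$ and $R_\theta(x,\mathcal X)\le1/2$. The flow $m_\theta(dx)R_\theta(x,dy)=e^{\theta g}c$ is symmetric. Moreover, $p_0\le e^\beta\min(\pi,\pi')\le e^\beta m_\theta$. The associated kernel $K_\theta$ therefore satisfies the hypotheses of Lemmas 4 and 5.

The map $\theta\mapsto K_\theta$ is continuously differentiable in operator norm. For a measure $p$,
$$p\,\partial_\theta K_\theta=pJ_g-(fp)(K_\theta-I),$$
where $J_g$ is formed from $R_\theta$. Write $P_\theta=p_0K_\theta^T$. The product rule and the two lemmas give
$$\|\partial_\theta P_\theta\|_{P_\theta}\le98\gamma<s:=100\gamma.\tag{5}$$

**Step 2: Total variation.** Let $\psi$ be the density of $\partial_\theta P_\theta$ with respect to $P_\theta$. It has mean zero. Letting $\lambda\to0$ in (5) gives $\mathbb E\psi^2\le2bs^2$. Hence, for every event $E$,
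$$|\partial_\theta P_\theta(E)|\le\tfrac12\mathbb E|\psi|\le\tfrac12s\sqrt{2b}\le36\gamma\sqrt{\beta+2}.$$
Integrating over $\theta$ proves the total variation bound.

**Step 3: Rare events.** Fix an event $E$ with $P_0(E)>\delta$. The laws $P_\theta$ are mutually absolutely continuous, so $v(\theta)=\ln(2/P_\theta(E))$ is finite and continuously differentiable. For $\lambda\in(0,1]$, Jensen's inequality and (5) give
$$\exp\Big(\frac\lambda s\,\mathbb E\big[|\psi|\ \big|\ E\big]\Big)\le\frac{2\,\mathbb E\cosh(\lambda\psi/s)}{P_\theta(E)}\le e^{v+b\lambda^2}.$$
Therefore $|v'|\le s(v/\lambda+b\lambda)$. Choosing $\lambda=\min(1,\sqrt{v/b})$ yields
$$|v'|\le2s\sqrt{v(b+v)}.$$
Substitute $v=b\sinh^2\phi$ with $\phi>0$. The inequality becomes $|\phi'|\le s$. With $v_0=v(0)<L$ and $\phi_0=\phi(0)$,
$$\begin{aligned}
v(1)-v_0&\le b\sinh^2(\phi_0+s)-b\sinh^2\phi_0\\
&=\sqrt{v_0(b+v_0)}\,\sinh2s+(b+2v_0)\sinh^2s\le\mathcal E(\gamma,\beta,\delta).
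\end{aligned}$$
Thus $P_0(E)\le e^{\mathcal E}P_1(E)$. Events with $P_0(E)\le\delta$ satisfy the privacy inequality trivially. Exchanging the two chains completes the proof. ∎

### A.5 Proof of Theorem 2

In both cases there is a basis $e_1,\dots,e_n$ of $\mathbb R^n$ such that
$$A(x)=\sum_ja_j(x)e_je_j^\top,\qquad A'(x)=\sum_ja'_j(x)e_je_j^\top,\qquad e^{-\gamma}\le a'_j/a_j\le e^\gamma.$$
In case 1, this follows by diagonalizing the two quadratic forms simultaneously. In case 2, we use the standard basis. The basis may depend on the pair, since it is used only in the proof.

Let $a_{\max}$ bound all $a_j$ and $a'_j$, and put $\iota=1/(4na_{\max})$. Write $\pi(x)\propto e^{-V(x)}$ for the stationary density. For $\omega>0$, define a chain that jumps from $x$ to each of the points $y=x\pm\omega e_j$ with probability
$$\iota\cdot\frac{a_j(x)+a_j(y)}2\cdot\frac{\pi(y)}{\pi(x)+\pi(y)}.$$
This chain is lazy. It is reversible with respect to $\pi$, by the translation invariance of Lebesgue measure. Define the primed chain in the same way.

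Since $\operatorname{osc}(U-U')\le\gamma$, the densities $\pi$ and $\pi'$ are within a factor $e^\gamma$. The expression $\pi(x)\pi(y)/(\pi(x)+\pi(y))$ is increasing and homogeneous of degree one in $(\pi(x),\pi(y))$. The two flows are therefore within a factor $e^{2\gamma}$. The bound on the oscillations gives $\nu\le e^\beta\pi$ and $\nu\le e^\beta\pi'$. Theorem 1 thus applies with parameters $(2\gamma,\beta)$, for every $\omega$ and every number of steps.

Let $\partial_j$ be the derivative along $e_j$, and put $\tau_\omega=\iota\omega^2/2$. Locally uniformly in $x$, the probability of jumping to $x\pm\omega e_j$ is
$$\frac\iota2\Big(a_j\pm\frac\omega2(\partial_ja_j-a_j\partial_jV)+o(\omega)\Big).$$
After division by $\tau_\omega$, the mean increment therefore converges to
$$\sum_j(\partial_ja_j-a_j\partial_jV)e_j=\operatorname{div}A-A\nabla V,$$
and the second moment converges to $2A$. The limiting coefficients are locally Lipschitz with linear growth, so Lemma 1 applies.

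Averaging over $X_0\sim\nu$, the laws of the two chains after $\lfloor t/\tau_\omega\rfloor$ steps converge weakly to those of $X_t$ and $X'_t$. Indistinguishability passes to the limit. ∎

### A.6 Proof of Theorem 3

**Item 1.** We have $\beta_{N+1}=\beta(1+1/N)^2\le4\beta$, which bounds the oscillation of both energies. If $z$ is the added record, then
$$U'-U=\frac\beta{N^2}\Big(\sum_{z_i\in D}\ell(\cdot,z_i)+(N+1)\ell(\cdot,z)\Big)\in\Big[0,\frac{3\beta}N\Big].$$
The mobilities differ by the factor $(1+1/N)^2\le e^{3\beta/N}$. Apply Theorem 2 with $\gamma=3\beta/N$. The order of $\varepsilon$ follows from (1).

**Item 2.** It suffices to show that, on each of the two datasets, the laws of $x_T$ and $X_{\eta T}$ are within $H\eta\sqrt T$ in total variation. We give the argument for $D$. The argument for $D'$ is identical, with $\beta_{N+1}\in[\beta,4\beta]$ in place of $\beta$.

Put $\lambda=1/(\beta r^2)$ and $v(x)=-\nabla\bar\ell_D(x)-\lambda x$. Clipping is inactive, so the update is
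$$x_{k+1}=x_k+\eta v(x_k)-\eta\xi_k+\sqrt{2\eta/\beta}\,Z_k.$$
Here $Z_k$ is standard Gaussian. The sampling error $\xi_k$ has conditional mean zero and satisfies $\|\xi_k\|\le C/q$. Take $\eta$ small enough that $\eta\lambda\le1$ and $\eta\beta C^2/(2q^2)\le1$.

*Removing the sampling error.* Given $x_k$, let $\xi_k'$ be an independent copy of $\xi_k$. The $\chi^2$-divergence of this transition from the transition with $\xi_k=0$ is
$$\mathbb E\exp\big(\eta\beta\langle\xi_k,\xi_k'\rangle/2\big)-1\le\Big(\frac{\eta\beta C^2}{2q^2}\Big)^2.$$
This uses $e^u\le1+u+u^2$ and $\mathbb E\langle\xi_k,\xi'_k\rangle=0$. By the chain rule, the relative entropy of the run with respect to the full-batch Euler scheme is $O(\eta^2T)$.

*Passing to continuous time.* Each Euler iterate is the sum of two terms. One is a centered Gaussian with coordinate variance at most $2r^2$. The other collects the gradients and has norm at most $C/\lambda$. The root-mean-square norm of $v$ at the iterates is thus at most $v_*=2C+\lambda r\sqrt{2n}$, uniformly in $k$.

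Let $\bar X$ be the continuous interpolation of the Euler scheme. The drift $v$ is $(\Lambda+\lambda)$-Lipschitz. By Girsanov's theorem, the relative entropy of $\bar X$ with respect to the diffusion is at most
$$\frac\beta4\int_0^{\eta T}\mathbb E\big\|v(\bar X_s)-v(\bar X_{\eta\lfloor s/\eta\rfloor})\big\|^2ds\le\frac\beta4(\Lambda+\lambda)^2\,\eta T\Big(\eta^2v_*^2+\frac{2n\eta}\beta\Big)=O(\eta^2T).$$

All implied constants depend only on $(n,\Lambda,C,q,r,\beta)$. Pinsker's inequality and the triangle inequality complete the proof. ∎

### A.7 Proof of Theorem 4

**Step 1: The datasets.** Put $\gamma=\beta/N\le1$ and $k=\lceil1/\gamma\rceil$. Then $1\le k\le2N/\beta\le N/2$. We use two losses:

- The *ripple* is $(1+\cos(x/\omega))/2$.
- The *slope* equals $1/2-x/(4\sqrt\beta)$ on $[-\sqrt\beta,\sqrt\beta]$. It is extended to a smooth function with values in $[0,1]$ and bounded derivatives.

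Let $D$ contain $k$ ripples and $N-k$ slopes. Let $D'$ contain one more ripple.

The coefficient of each loss in the energy is $\gamma$ for $D$. Call it $\gamma'$ for $D'$. In the first dynamics, $\gamma'=\gamma$ and $A'=A$. In the normalized diffusion, $\gamma'=\gamma(1+1/N)$ and $A'<A$.

On $[-\sqrt\beta,\sqrt\beta]$, the potential for $D$ is, up to a constant,
$$\frac{x^2}2-Fx+u\cos(x/\omega),\qquad F=\frac{\gamma(N-k)}{4\sqrt\beta},\qquad u=\frac{\gamma k}2.$$
Define $F'$ and $u'$ likewise for $D'$. Using $(N+1)(N-k)\le N^2$, we have
$$\frac{\sqrt\beta}8\le F\le F'\le\frac{\sqrt\beta}4,\qquad F'-F\le\frac FN,\qquad u\ge\frac12,\qquad u'\ge u+\frac\gamma2.$$

**Step 2: The effective speeds.** Apply Lemma 2 as $\omega\to0$. The ripples disappear, and the mobility is multiplied by $\kappa(u)=I_0(u)^{-2}$, where $I_0(u)=\langle e^{u\cos}\rangle$ is the modified Bessel function. The function $\ln I_0$ is convex, and its derivative at $1/2$ is $0.242\ldots>1/5$. Hence
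$$\kappa(u')/\kappa(u)\le e^{-\gamma/5}\le1-\gamma/6.$$
Choose $t=1/(A\kappa(u))$. On the effective time scale, the run on $D$ lasts $\tau=1$, and the run on $D'$ lasts $\tau'\le1-\gamma/6$.

**Step 3: The final laws.** Until it leaves $[-\sqrt\beta,\sqrt\beta]$, the limiting process for $D$ on this time scale is
$$dY=(F-Y)\,d\tau+\sqrt2\,dW,\qquad Y_0\sim\mathcal N(0,1).$$
In law, this process equals $Y_\tau=F(1-e^{-\tau})+e^{-\tau}\widetilde W(e^{2\tau})$ for a standard Brownian motion $\widetilde W$. The probability that it leaves the interval by time $1$ is therefore at most
$$\Pr\Big[\sup_{s\le e^2}|\widetilde W(s)|\ge\tfrac34\sqrt\beta\Big]\le2e^{-9\beta/(32e^2)}\le2e^{-\beta/27}.$$
The same bound holds for $D'$. The limiting laws are thus within $2e^{-\beta/27}$ in total variation of $\mathcal N(\mu,1)$ and $\mathcal N(\mu',1)$, where
$$\mu=F(1-e^{-1}),\qquad \mu'=F'(1-e^{-\tau'}).$$
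By weak convergence, the stated bounds on the distribution functions hold for all sufficiently small $\omega$.

Finally, since $1/N=\gamma/\beta\le\gamma/100$,
$$\mu-\mu'\ge F(e^{-\tau'}-e^{-1})-\frac FN\ge F\gamma\Big(\frac1{6e}-\frac1{100}\Big)\ge\frac{F\gamma}{20}\ge\frac{\beta^{3/2}}{160N}.\qquad∎$$

### A.8 Proof of Corollary 2

**Item 1.** For the first dynamics, apply Theorem 2 with parameters $(\beta/N,2\beta)$. For the normalized diffusion, apply Theorem 3. Both bounds tend to zero when $\beta=o(N^{2/3})$.

If $\beta/N^{2/3}\to\infty$, then $\Delta\to\infty$ and $e^{-\beta/27}\to0$. In Theorem 4, the test that thresholds at $(\mu+\mu')/2$ then has vanishing error under both datasets.

**Item 2.** Put $z=\sqrt L$ and $\varepsilon=\Delta z/2$, and let $E=(\mu+z,\infty)$. The Gaussian tail $\bar\Phi$ satisfies $\bar\Phi(z+\Delta)\le e^{-\Delta z}\bar\Phi(z)$. Theorem 4 therefore gives
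$$\Pr[X_t\in E]-e^\varepsilon\Pr[X'_t\in E]\ge\bar\Phi(z)\big(1-e^{-\Delta z/2}\big)-3(1+e^\varepsilon)e^{-\beta/27}.$$

The first term is at least an absolute constant times $\sqrt\delta\,\min(L^{-1/2},\Delta)$. It is at least $2\delta$ when $\delta\le c_0\min(1,\Delta^2)$ and $c_0$ is small enough.

For the second term, take $c_0\le1/100$. The condition $\delta\ge e^{-c_0\beta}$ gives $L\le\beta$. Since $\Delta\le\sqrt\beta/160$, we get $\varepsilon\le\beta/320$. For $\beta\ge100$, the second term is then less than $e^{-\beta/100}\le\delta$.

The difference exceeds $\delta$, so the two laws are not $(\varepsilon,\delta)$-indistinguishable. ∎
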